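# K-Randomization against Efficient Observers

Claude

*Autonomous unpublished manuscript*

## 1 Outline of the procedure

- Each of $N$ users randomizes a record $k$ times, independently, and the $kN$ messages are shuffled. This is the **k-randomization** of Zhilyaev and Zeber (2016). With $k=1$ and an arbitrary randomization, it is the one-message shuffle model of Cheu, Smith, Ullman, Zeber and Zhilyaev (EUROCRYPT 2019). The aim is to find the least noise that hides a record among the others.

- The usual answers concern an observer with unlimited computing power. An efficient observer faces $(kN)!$ orderings of the messages, and the randomization may itself use cryptography. We ask whether this permits less noise.

- **Short records (Theorem 5.1).** It does not when there are polynomially many possible records. Take any polynomial-size protocol with independent messages that is $(\epsilon,\delta)$-private against polynomial-size circuits, with $e^\epsilon$ at most polynomial. For any inverse polynomial $\eta$, it can be replaced by a polynomial-size protocol that is $(\epsilon,\delta+\eta)$-private against every observer. The values of $N$, $k$ and $\epsilon$ and the analyzer are unchanged, and efficiently testable accuracy is kept up to $\eta$.

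- **Long vectors (Theorem 6.1).** For k-randomization of records of any length, without a public string, a replacement exists with $\epsilon$ multiplied by a polylogarithmic factor. Here we assume privacy against quasi-polynomial size, a sufficiently small inverse polynomial $\delta$, and $1/N\le\epsilon\le1/\mathrm{polylog}$. The replacement need not be efficient.

- **Correlated messages (Theorem 7.1).** Independence is needed in Theorem 5.1. If learning parity with noise is hard, that theorem fails once each user may send two correlated messages from a user-dependent distribution.

## 2 Theoretical setup

Records belong to a finite set $\mathcal X$, for example $\{0,1\}^L$. Messages belong to $\{0,1\}^m$. A **collection** is a vector $D\in\mathcal X^N$, and we write $n=kN$.

**Definition.** A **protocol with independent messages** begins with a public string $\omega$, possibly empty, drawn from an arbitrary distribution. User $i$, holding record $x$, sends the messages $R_{i,j,x}(\omega)$ for $j=1,\dots,k$, each generated with fresh private coins. We call $a=(i,j,x)$ a **source**. In a **k-randomization** the distribution depends only on $x$, and we identify sources with records. The number of sources is $T$.

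A collection $D$ determines a list of sources $a_1,\dots,a_n$. Write $U(D)=(\omega,y_1,\dots,y_n)$ for their unshuffled output. The **synthetic collection** $S(D)$ consists of $\omega$ and the multiset of messages, given in sorted order. Both the analyzer and the observer see $S(D)$.

A **test** is a Boolean circuit, possibly with random coins. The size of a set is the size of a circuit that recognizes it. All constructions are non-uniform.

**Definition.** A protocol $\tilde R$ with the same public string **$(s,\eta)$-imitates** $R$ if, for every $D$ and every test $F$ of size at most $s$,

$$\big|E\,F(U(D))-E\,F(\tilde U(D))\big|\le\eta .$$

**Remark.** A test may sort the messages, run the analyzer, and check its answer against $D$. If this takes size at most $s$, then replacing $R$ by $\tilde R$ changes the success probability by at most $\eta$ on every collection.

## 3 Differential privacy

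For $\lambda\ge1$ put

$$\delta_\lambda(D,D')=\max_A\Big(P[S(D)\in A]-\lambda P[S(D')\in A]\Big).$$

Let $\delta^s_\lambda(D,D')$ be the same maximum over sets of size at most $s$. Randomized tests do no better, since their coins can be fixed.

The protocol is **$(\epsilon,\delta)$-private** if $\delta_{e^\epsilon}(D,D')\le\delta$ whenever $D$ and $D'$ differ in one row. It is $(\epsilon,\delta)$-private **against size $s$** if the same holds for $\delta^s_{e^\epsilon}$.

The second notion is the computational privacy of Mironov, Pandey, Reingold and Vadhan (CRYPTO 2009). They show that each *pair* of neighboring output distributions can be imitated by a statistically private pair, and ask whether one mechanism can serve all pairs.

For a trusted curator, computational privacy gives essentially no gain in accuracy for low-dimensional numerical outputs (Groce, Katz and Yerukhimovich, TCC 2011; Bun, Chen and Vadhan, TCC 2016). Those conversions produce a curator, so they do not bound the noise needed by a shuffled protocol. Under strong assumptions there are tasks with a real gain, even for single-bit records (Ghazi, Ilango, Kamath, Kumar and Manurangsi, FOCS 2023).

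Correlated shuffled messages can emulate an efficient curator under cryptographic assumptions (Halevi, Ishai, Kushilevitz and Rabin, CRYPTO 2023). Computational security also makes shuffled aggregation cheaper (Gascón, Ishai, Kelkar, Li, Ma and Raykova, CCS 2024). A conversion for all shuffled protocols is therefore not to be expected. We know of no earlier conversion that stays within the shuffle model and keeps $N$ and $\epsilon$, even for $k=1$.

## 4 Explicit randomization case

Given $\omega$, the probability of the multiset $\{y_1,\dots,y_n\}$ is a permanent divided by the factorials of the multiplicities. The privacy ratio is therefore

$$\frac{P[S(D)=S]}{P[S(D')=S]}=\frac{\operatorname{per}\big[P(R_{a_i}(\omega)=y_j)\big]_{i,j}}{\operatorname{per}\big[P(R_{a'_i}(\omega)=y_j)\big]_{i,j}}. \tag{4.1}$$

Zhilyaev and Zeber evaluate this ratio for bit flipping when one collection consists of identical records. The general expression is standard, and is usually bypassed as too expensive (see Takagi and Liew, arXiv:2601.19154).

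An observer only needs an approximation. We use the theorem of Jerrum, Sinclair and Vigoda (J. ACM 2004): *the permanent of a nonnegative rational matrix can be estimated within a factor $e^{\pm\beta}$, with failure probability at most $\beta$, in time polynomial in the input length and $1/\beta$.*

**Theorem 4.1.** *Suppose the messages are independent and the probabilities $P(R_a(\omega)=y)$ are computed, as fractions, by circuits of size $c$. For every $\eta\in(0,1)$ there is $s=\mathrm{poly}(n,c,1/\eta)$ such that, for all $D,D'$ and $\lambda\ge1$,*

$$\delta_\lambda(D,D')\le\delta^s_\lambda(D,D')+(1+\lambda)\eta .$$

*Proof.* Let $p$ and $p'$ be the laws of $S(D)$ and $S(D')$, and let $\beta\le1$. Suppose a test $F$ decides whether $p(S)>\lambda p'(S)$, with error probability at most $\beta$ whenever the ratio lies outside $[\lambda e^{-\beta},\lambda e^\beta]$.

A wrong decision at $S$ costs $|p(S)-\lambda p'(S)|$. This is at most $2\beta p(S)$ inside the interval, and at most $p(S)+\lambda p'(S)$ everywhere. Hence

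$$E\,F(S(D))-\lambda E\,F(S(D'))\ge\delta_\lambda(D,D')-3(1+\lambda)\beta. \tag{4.2}$$

We may assume $\lambda\le1/\eta$, since otherwise the claim is trivial. Rounding $\lambda$ and estimating the two permanents gives such a test with $\beta=\eta/3$. $\square$

## 5 K-randomization for short records

Theorem 4.1 does not apply when the probabilities are hard to compute. If $R$ encrypts the record under a key in $\omega$, an efficient observer learns nothing and an unlimited one learns everything. In general, then, we must replace $R$.

**Theorem 5.1.** *Let $R$ be a protocol with independent messages whose $T$ sources are sampled by circuits of size at most $c$, where $c\ge m+|\omega|$. For every $s$ and $\eta\in(0,1)$ there are $s^*=\mathrm{poly}(s,c,T,n,1/\eta)$ and a protocol $\tilde R$ with independent messages and the same set of sources such that:*

1. *$\tilde R$ is sampled by circuits of size $s^*$ and $(s,\eta)$-imitates $R$;*
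2. *for all collections $D,D'$ and all $\lambda\ge1$,*

$$\tilde\delta_\lambda(D,D')\le\delta^{s^*}_\lambda(D,D')+(1+\lambda)\eta , \tag{5.1}$$

*where the left side refers to $\tilde R$ and the right side to $R$.*

*If $R$ is a k-randomization, so is $\tilde R$.*

We keep a candidate $\tilde R$ whose privacy ratio can be estimated. If its nearly optimal test behaves the same way on $R$, we obtain (5.1). Otherwise that test shows how to move $\tilde R$ toward $R$.

Updates of this kind come from Trevisan, Tulsiani and Vadhan (CCC 2009). Tests that read the candidate's own values come from multicalibration (Hébert-Johnson, Kim, Reingold and Rothblum, ICML 2018). The closest use of these ideas is by Marcussen, Putterman and Vadhan (CCC 2025), who treat repeated samples from one of two distributions. Here there are many sources and their order is hidden.

### 5.1 Weighted randomization

*Proof of Theorem 5.1.* Repeat some sources so that $T$ is a power of two. For each $\omega$, let $B$ be the uniform mixture of the sources, and let $\rho_a\le T$ be the density of $R_a$ relative to $B$. Let $G$ be the least power of two with $G\ge6n/\eta$, and put $W=GT$ and $\beta=\eta/6$.

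A candidate is given by integer weights $w_a(\omega,y)\in[1,W]$. To sample $\tilde R_a$, draw $y$ from $B$ and accept it with probability $w_a/W$. After $\lceil W\ln(1/\theta)\rceil$ rejections, output a fresh sample of $B$. We take $\theta=\beta/(20nW)$.

With $Z_a=E_B\,w_a$, the density of $\tilde R_a$ relative to $B$ is

$$(1-\theta_a)\frac{w_a}{Z_a}+\theta_a,\qquad 0\le\theta_a\le\theta. \tag{5.2}$$

This is within a factor $e^{\pm2W\theta}$ of $w_a/Z_a$. The unknown probabilities $B(y_j)$ cancel in (4.1). So, within a factor $e^{\pm\beta/5}$, the privacy ratio of $\tilde R$ is

$$\frac{\operatorname{per}[w_{a_i}(y_j)]}{\operatorname{per}[w_{a'_i}(y_j)]}\cdot\prod_i\frac{Z_{a'_i}}{Z_{a_i}}. \tag{5.3}$$

For $D,D'$ and $\lambda\le1/\eta$, the **ratio test** estimates (5.3) and compares it with a rounded value of $\lambda$. Since $1\le w_a\le W$, polynomially many samples of $B$ estimate every $Z_a$ within $e^{\pm\beta/(10n)}$. Estimate each permanent, and round $\lambda$, within $e^{\pm\beta/5}$. Keep the total failure probability below $\beta$. By (4.2), the ratio test $F$ satisfies

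$$\tilde\delta_\lambda(D,D')\le E\,F(\tilde S(D))-\lambda E\,F(\tilde S(D'))+(1+\lambda)\eta/2. \tag{5.4}$$

### 5.2 Choice of weights

Call a test *admissible* if it has size at most $s$ or is a ratio test of the current candidate. Start with all weights equal to $1$.

Suppose that, on some collection, an admissible test $F$ has acceptance probabilities under $R$ and $\tilde R$ that differ by more than $\eta/2$. Complement $F$ if necessary, so that it accepts $R$ more often. Change the $n$ messages from $R$ to $\tilde R$ one at a time. At some position, with source $a$,

$$E\,f(R_a)-E\,f(\tilde R_a)>\frac{\eta}{2n}. \tag{5.5}$$

Here $f(y)$ is the output of $F$ when $y$ occupies that position. The function $f$ depends on $\omega$, the other messages, and the coins of $F$.

Draw one more sample $y'$ from $\tilde R_a$ and set

$$h(y)=f(y)-f(y')\in\{-1,0,1\}.$$

Let $\langle\cdot,\cdot\rangle$ be the inner product under $\omega$ and $y\sim B$. Define the target weights $w^*_a=\max(1,G\rho_a)\in[1,W]$. Averaging over all the coins that define $h$, we have

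$$E\langle G\rho_a,h\rangle>3,\qquad |\langle w^*_a-G\rho_a,h\rangle|\le1,\qquad E\langle w_a,h\rangle\le W\theta\le1 .$$

The first inequality follows from (5.5). The third holds because, by (5.2), the law of $y'$ is within total variation $\theta$ of $w_aB/Z_a$.

We can therefore fix the coins, independently of $\omega$, so that $\langle w^*_a-w_a,h\rangle>1$. Replace $w_a$ by $w_a+h$, clipped to $[1,W]$. Clipping cannot increase the distance to $w_a^*$, and

$$\|w^*_a-w_a-h\|^2<\|w^*_a-w_a\|^2-2+1 .$$

The sum $\sum_a\|w^*_a-w_a\|^2$ starts below $TW^2$, so the process stops within $TW^2$ updates.

When it stops, no admissible test separates $R$ from $\tilde R$ by more than $\eta/2$. This proves imitation. Replacing $\tilde S$ by $S$ on the right of (5.4) proves (5.1), provided the final ratio tests have size at most $s^*$.

### 5.3 Size of the circuits

A ratio test evaluates the previous weights at many points, so substituting circuits into one another would give exponential size. However, only one of those points is the variable $y$. All the others depend on $\omega$ and the fixed coins alone.

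We therefore separate the computation into two stages. A preprocessor maps $\omega$ to a list of instructions, one for each update. An instruction is a circuit that reads $y$ and the current vector $(w_a(y))_a$, and returns $h(y)$. The weights at $y$ are found by running through the list once.

The instruction for a ratio test stores the other $n-1$ messages, their weight vectors, the estimates of the $Z_a$, the coins for the permanents, and the bit $f(y')$. It then only sorts the messages and estimates two permanents. The instruction for a test of size $s$ stores that test, its other inputs, and $f(y')$. In both cases the size is polynomial in $s,c,T,n,1/\eta$, with a bound that does not depend on the number of earlier updates.

The preprocessor computes the stored values for each new instruction by running the existing list polynomially many times. There are at most $TW^2$ instructions. Hence the preprocessor, the samplers and the ratio tests all have polynomial size. This completes the proof of Theorem 5.1. $\square$

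### 5.4 Consequence for precision

Let $N$, $k$, $|\mathcal X|$, $c$ and $e^\epsilon$ be polynomial in a security parameter $\kappa$. Suppose $R$ is $(\epsilon,\delta+\text{negligible})$-private against every polynomial size.

For any constant $\gamma$ and large $\kappa$, Theorem 5.1 gives a polynomial-size protocol that is $(\epsilon,\delta+\kappa^{-\gamma})$-private and $(\kappa^\gamma,\kappa^{-\gamma})$-imitates $R$. Letting $\gamma$ grow sufficiently slowly makes both errors negligible, at a possibly superpolynomial size. For this class of protocols, one statistically private mechanism does serve all pairs, and it belongs to the same class.

Lower bounds transfer as a result. For example, for fixed $\epsilon$ and $\delta<1/2$, one-message protocols for summing numbers in $[0,1]$ have mean squared error $\Omega(N^{1/3})$ (Balle, Bell, Gascón and Nissim, CRYPTO 2019). Rounding records to multiples of $1/N$ changes the sum by at most $1$. For estimates in $[0,N]$, the squared error divided by $N^2$ is, up to rounding, the acceptance probability of a test. The bound therefore also holds for polynomial-size, computationally private protocols with a common randomization and no public string.

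## 6 K-randomization for long vectors

For $\mathcal X=\{0,1\}^L$, the size in Theorem 5.1 grows with $2^L$. The next theorem has no dependence on the number of possible records.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $R$ be a k-randomization without a public string, on any finite set of records. Let*

$$0<\eta\le\tfrac12,\qquad \ell=\lceil10\log_2(kN/\eta)\rceil,\qquad 1/N\le\epsilon\le\ell^{-C}.$$

*If $R$ is $\big(\epsilon,(\eta/kN)^{12}\big)$-private against size $s\,m^C2^{C\ell^6}$, then some k-randomization $\tilde R$ is $(\ell^C\epsilon,\eta)$-private and $(s,\eta)$-imitates $R$.*

We can no longer fit all records together. We fit each record separately, at several levels of circuit size, and combine the levels so that any two records remain comparable. We then show that comparisons between pairs give privacy on every collection.

Throughout the proof,

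$$\tau=2^{-\ell},\qquad K=4\epsilon^2N/k,\qquad H=\lceil1+4\epsilon N\rceil\le6\epsilon N .$$

Implied constants are absolute and do not depend on $C$, which is chosen last. Error terms are absorbed using $\tau\le(\eta/kN)^{10}$, $K\ge4/(kN)$ and $N\ge\ell^C$.

### 6.1 Counting tests

*Proof of Theorem 6.1.* Zhilyaev and Zeber observed that privacy forces variance. We use this for the collections $(z,\dots,z)$ and $(x,z,\dots,z)$.

Let $A$ be a set of size at most $s\,m^2\,2^{O(\ell^6)}$. Let $Y$ and $Y'$ count the messages in $A$ under the two collections, and put $\mu=EY=kNR_z(A)$. Threshold tests on the count are within the assumed size. Integrating their privacy inequalities over the thresholds above and below $\mu$ gives

$$|EY'-\mu|\le(e^\epsilon-1)E|Y-\mu|+2kN(\eta/kN)^{12}.$$

Since $Y$ is binomial, $E|Y-\mu|\le\min(\sqrt\mu,2\mu)$. Dividing by $k$,

$$|R_x(A)-R_z(A)|\le\min\Big(\sqrt{KR_z(A)},\,(H-1)R_z(A)\Big)+\tau. \tag{6.1}$$

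Put $d_t=K/t$ for $t<H$, and $d_H=0$. For every integer $2\le t\le H$ it follows that

$$R_x(A)\le tR_z(A)+d_t+\tau. \tag{6.2}$$

### 6.2 Levels

Let $B$ be the message distribution of one fixed record. In Sections 6.2 and 6.3, integrals over messages are taken with respect to $B$.

We need two standard facts. The first is a form of the dense model theorem (Reingold, Trevisan, Tulsiani and Vadhan, FOCS 2008).

**Lemma 1.** *Let $\mu,\nu$ be measures on $\{0,1\}^m$ of mass at most $1/\tau$, and let $\gamma\ge\tau$. Suppose $\mu(A)\le\nu(A)+\gamma$ for all sets of size $\sigma m\tau^{-O(1)}$. Then some measure $0\le\mu'\le\nu$ agrees with $\mu$ within $3\gamma$ on all sets of size $\sigma$.*

*Proof.* By the minimax theorem, it suffices to treat one convex combination $\phi$ of functions $\pm1_A$ of size $\sigma$, and to find $\mu'$ with $\mu(\phi)-\mu'(\phi)\le3\gamma$. Take $\nu$ restricted to $\{\phi>0\}$. The difference is then at most $\mu(\phi^+)-\nu(\phi^+)$.

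By Hoeffding's inequality, some average $\psi$ of $O(m/\tau^4)$ terms of $\phi$ is within $\tau^2$ of $\phi$ everywhere. The hypothesis, integrated over the level sets of $\psi$, gives $\mu(\psi^+)-\nu(\psi^+)\le\gamma$. Returning to $\phi$ costs $2\tau$. $\square$

**Lemma 2.** *For each record $x$ and each $\sigma\le sm\,2^{O(\ell^6)}$, there is a function $g$ with values in $\{\tau,2\tau,\dots,H\}$ and size $\sigma\tau^{-O(1)}$ such that*

$$\Big|\int_Ag-R_x(A)\Big|\le5\tau \tag{6.3}$$

*for every set $A=\{y:F(y,g(y))=1\}$ with $F$ of size at most $\sigma$.*

*Proof.* By (6.2) with $t=H$ and Lemma 1, there is a density $0\le\rho\le H$ such that $\rho B$ agrees with $R_x$ within $3\tau$ on all sets of size $\sigma\tau^{-O(1)}$.

Start from $g=\tau$. If a set of the stated form has $|\int_A(\rho-g)|>2\tau$, move $g$ by $\tau$ on $A$ in the direction of the discrepancy, and clip to $[\tau,H]$. This reduces $\int(\max(\rho,\tau)-g)^2$ by at least $\tau^2$, so there are at most $H^2/\tau^2$ steps. Each step uses the previous value $g(y)$, computed once, and adds $\sigma+\mathrm{poly}(\ell)$ gates. $\square$

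Choose large constants $C_0,C_1$ and put

$$h=2\ell+1,\qquad J=C_0h^4\ell=O(\ell^5),\qquad s_j=sm\,\tau^{-C_1(j+1)}\quad(0\le j\le J).$$

Call sets of size at most $s_0$ **basic**. For $1\le j\le J$, let $g_x^j$ be given by Lemma 2 with $\sigma=s_j$.

The sizes grow fast enough that (6.3) holds for $g_x^j$ on any set computed with $\mathrm{poly}(\ell)$ further gates from:

- the value of $g_x^j$ itself;
- the lower levels $g_x^i$ and $g_z^i$, $i<j$, for any one other record $z$;
- one basic set.

Thus a level is accurate on tests built from lower levels of other records, but need not be accurate on tests built from equal or higher ones. We handle this with an order statistic that tolerates a few exceptional levels.

At each message, let $g_{x,[i]}$ be the $i$-th largest of $g_x^1,\dots,g_x^J$, and define

$$\Psi_x=\max_{1\le i\le h^2}2^{(i-h^2)/h}\,g_{x,[i]}.$$

Then $g_{x,[h^2]}\le\Psi_x\le g_{x,[1]}$.

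**Lemma 3.** *For every basic set $A$,*

$$R_x(A)\le2\int_A\Psi_x+O(J\tau). \tag{6.4}$$

*For all records $x,z$ and integers $2\le t\le H$, there is a function $\Gamma\ge0$ with*

$$\Psi_x\le4Jt\,\Psi_z+\Gamma,\qquad\int\Gamma=O(Jd_t+HJ^2\tau). \tag{6.5}$$

*Proof.* For (6.4), drop the subscript $x$ and put $\alpha=R(A)$. We may assume $\alpha\ge20J\tau$. Write $\ln g=\ln\tau+\int_\tau^H1_{\{g>v\}}\,dv/v$ and apply (6.3) at level $j+1$. This gives

$$\int_Ag^{j+1}\ln\frac{g^{j+1}}{g^j}=E_R\Big[1_A\ln\frac{g^{j+1}}{g^j}\Big]+O(\ell\tau).$$

The expectations telescope. Using $(\sqrt u-\sqrt v)^2\le u\ln(u/v)-u+v$, we obtain

$$\sum_j\int_A\big(\sqrt{g^{j+1}}-\sqrt{g^j}\big)^2=O(\alpha\ell).$$

Since $\int_Ag^j\le2\alpha$, the Cauchy–Schwarz inequality gives $\sum_j\int_A|g^{j+1}-g^j|=O(\alpha\sqrt{J\ell})$.

Divide the levels into blocks of $h^2$ consecutive ones. For $C_0$ large, the increments inside some block contribute at most $\alpha/4$. The minimum of $g^j$ over that block has integral at least $\alpha-5\tau-\alpha/4\ge\alpha/2$ on $A$. This minimum is at most $\Psi$, which proves (6.4).

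For (6.5), call a level $j<J$ an *alarm* at a message if $g_x^j>2Jt\,g_z^{j+1}$ there. Set $j_0=-1$, and let $j_i$ be the first alarm at or after $j_{i-1}+2$, or $\infty$ if there is none. Put $A_i=\{j_i<\infty\}$.

The set $\{j_i=j\}$ is allowed in (6.3) for $g_z^{j+1}$. It lies inside $\{j_{i-1}\le j-2\}$, which is allowed for $g_x^j$. Hence

$$R_z(j_i=j)\le\frac1{2Jt}\int_{\{j_{i-1}\le j-2\}}g_x^j+5\tau\le\frac{R_x(A_{i-1})}{2Jt}+O(\tau).$$

Sum over $j$ and apply (6.2):

$$R_x(A_i)\le\tfrac12R_x(A_{i-1})+d_t+O(HJ\tau).$$

It follows that $R_x(A_\ell)=O(d_t+HJ\tau)$. Define

$$\Gamma=\tau+\sum_jg_x^j\,1_{\{j_\ell\le j-2\}}.$$

By (6.3), its integral is as claimed.

Every alarm not covered by this sum equals $j_i$ or $j_i+1$ for some $1\le i\le\ell$. Counting the level $J$ as well, at most $h$ levels fail to satisfy $g_x^j\le2Jt\,g_z^{j+1}+\Gamma$. Therefore

$$g_{x,[i]}\le2Jt\,g_{z,[i-h]}+\Gamma\qquad(i>h).$$

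Shifting the index by $h$ changes its coefficient in $\Psi$ by a factor of $2$. The terms with $i\le h$ are at most $2^{1-h}H\le\tau$. This proves (6.5). $\square$

### 6.3 Choice of the randomization

Let $\bar g_x$ be the average of the $J$ levels. We cut off its excess over $4\Psi_x$ and replace that excess by something basic sets bound just as well, but which lies under $2\Psi_x$.

By (6.3), (6.4) and Lemma 1, there is a function $0\le e_x\le2\Psi_x$ whose integral over every set of size $s$ is within $O(J\tau)$ of that of $(\bar g_x-4\Psi_x)^+$. Put

$$g_x=\min(\bar g_x,4\Psi_x)+e_x,\qquad q_x=\frac{g_x}{\int g_x},\qquad\tilde R_x=q_xB .$$

Then $\int g_x=1+O(J\tau)$, and $\tilde R_x$ agrees with $R_x$ within $O(J\tau)$ on sets of size $s$. Replacing the $kN$ messages one at a time shows that $\tilde R$ $(s,\eta)$-imitates $R$.

We also have $\Psi_x/J\le g_x\le6\Psi_x$. So (6.5) gives $q_x\le96J^2t\,q_z+12\Gamma$, and hence

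$$\tilde R_x\{q_x>200J^2t\,q_z\}=O(Jd_t+HJ^2\tau). \tag{6.6}$$

This controls large ratios. For moderate ratios, apply (6.3) and (6.1) to the sets $\{g_x^j\ge1+v\}$ and $\{g_x^j\le1-v\}$. Each satisfies $vB(A)\le\sqrt{KB(A)}+6\tau$, so $B(A)\le K/v^2+12\tau/v$. Integrating over $\tau\le v\le H$ gives

$$\int(g_x^j-1)^2=O(K\ell).$$

Wherever $\bar g_x>4\Psi_x$, the largest level exceeds four times the smallest. At such a point $\bar g_x\le8\sum_j(g_x^j-1)^2$. Thus the excess and $e_x$ both have integral $O(JK\ell)$, and

$$\int(\sqrt{q_x}-1)^2\le2\int|q_x-\bar g_x|+2\int(\bar g_x-1)^2=O(JK\ell). \tag{6.7}$$

Put $M=200J^2H$. We claim that

$$\int_{\{q_x\le Mq_z\}}\frac{(q_x-q_z)^2}{q_z}=O(J^3K\ell). \tag{6.8}$$

Where $q_x\le400J^2q_z$, the integrand is $O(J^2)(\sqrt{q_x}-\sqrt{q_z})^2$, and we use (6.7) for both records. For $t=2,4,8,\dots$ below $H$, the region $200J^2t<q_x/q_z\le400J^2t$ contributes $O(J^3K)$ by (6.6). There are at most $\ell$ such regions, which proves the claim.

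### 6.4 Privacy ratio for an arbitrary collection

The blanket analysis of Balle et al. and the clone analysis of Feldman, McMillan and Talwar (FOCS 2021) use a component shared by all users. Our bound (6.8) concerns pairs, so we use a direct exchange argument.

Fix two neighboring collections. They involve at most $N+1$ message distributions. Discard the messages at which the largest of their densities exceeds $M$ times the smallest, and renormalize. By (6.6) with $t=H$, each distribution loses mass $O(N^2HJ^2\tau)$. The law of each synthetic collection therefore changes by less than $\eta/10$.

Let $Q_0,Q_0'$ be the resulting distributions of the changed user, and $Q_1,\dots,Q_{N-1}$ those of the others. Write $\|u\|_Q^2=\sum_yu(y)^2/Q(y)$. By (6.8) and the triangle inequality, any three of these distributions satisfy

$$\|Q'-Q''\|_Q^2\le K',\qquad|Q'-Q''|\le2MQ,\qquad\text{where }K'=O(J^3K\ell). \tag{6.9}$$

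**One message per user.** Draw $y_i\sim Q_i$ independently for $i\ge1$. Let $u$ be a signed measure on messages, possibly depending on these draws. Write $[u]$ for the signed measure on multisets obtained from $u(y_0)\prod_{i\ge1}Q_i(y_i)$ by forgetting the order. The two laws to be compared are $[Q_0]$ and $[Q_0']$.

If $u$ does not depend on $y_i$, exchanging the names $y_0$ and $y_i$ gives

$$[u]=\Big[\frac{u(y_i)}{Q_i(y_i)}\,Q_i\Big]. \tag{6.10}$$

Form $r=4\ell$ disjoint groups of $b=\lfloor(N-1)/r\rfloor$ other users. Start with $u_0=Q_0'-Q_0$. With $i$ running over the $j$-th group, define

$$\xi_i=\frac{u_{j-1}(y_i)}{Q_i(y_i)},\qquad c_j=\frac1b\sum_i\xi_i,\qquad u_j=\frac1b\sum_i\xi_i(Q_i-Q_0).$$

Averaging (6.10) over the group gives $[u_{j-1}]=[c_jQ_0]+[u_j]$. With $X=\sum_jc_j$, we obtain

$$[Q_0']=[(1+X)Q_0]+[u_r]. \tag{6.11}$$

Each $u_j$ has total mass zero. Given the earlier groups, the $\xi_i$ are therefore independent and centered, with

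$$E\xi_i^2=\|u_{j-1}\|_{Q_i}^2,\qquad E|\xi_i|=\|u_{j-1}\|_1 .$$

Put $v=K'/b\le\epsilon^2\ell^{O(1)}/k$, which is at most $1/2$ for $C$ large. By induction using (6.9), $E\|u_j\|_Q^2\le K'v^j$ for each of our distributions $Q$, and $Ec_j^2\le v^j$. The $c_j$ are martingale differences, and $\|u\|_1\le\|u\|_Q$. Hence

$$EX=0,\qquad EX^2\le2v,\qquad E\|u_r\|_1\le\tau. \tag{6.12}$$

We also need a tail bound on $X$. Let $\alpha_j$ be the average of $|\xi_i|$ over the $j$-th group, and let $\alpha_0=1$. If $\alpha_{j-1}\le3$, then in the $j$-th group $|\xi_i|\le6M$ and the conditional variance is at most $9K'$. By Bernstein's inequality, except with probability $\tau^3$,

$$|c_j|\le\beta,\qquad\alpha_j\le\|u_{j-1}\|_1+\beta,\qquad\text{where }\beta=O\big(\sqrt{v\ell}+M\ell/b\big)\le\epsilon\,\ell^{O(1)}.$$

Now $\|u_0\|_1\le2$ and $\|u_j\|_1\le\alpha_j+|c_j|$ for $j\ge1$. For $C$ large we have $2r\beta\le1$, so the condition $\alpha_j\le3$ persists through all groups. Thus $|X|\le r\beta\le1/2$ except with probability $\tau^2$.

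Let $\bar X$ equal $X$ when $|X|\le r\beta$, and $0$ otherwise. The Cauchy–Schwarz inequality gives $E|X-\bar X|\le\tau$. By (6.11) and (6.12),

$$\big\|[Q_0']-[(1+\bar X)Q_0]\big\|_1\le2\tau. \tag{6.13}$$

**All $k$ messages.** The synthetic collection is the union of $k$ independent copies of the experiment above. Let $\bar X_1,\dots,\bar X_k$ be the corresponding variables. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, Bernstein's inequality shows that $\prod_i(1+\bar X_i)\ge e^{-\epsilon'}$ except with probability $\tau$, where

$$\epsilon'=O\big(k\tau+kv+\sqrt{kv\ell}+r\beta\ell\big)\le\ell^C\epsilon\le1 .$$

Let $p$ and $p'$ be the laws of the synthetic collection under $Q_0$ and $Q_0'$. Taking the $k$-fold product in (6.13), every event $A$ satisfies

$$p'(A)\ge e^{-\epsilon'}\big(p(A)-\tau\big)-O(k\tau).$$

So $p(A)\le e^{\epsilon'}p'(A)+O(k\tau)$. Restoring the discarded messages adds at most $(1+e)\eta/10$, which keeps the additive term below $\eta$. The ordered pair of neighbors was arbitrary. This completes the proof of Theorem 6.1. $\square$

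## 7 Correlated messages

We use the syndrome form of the assumption that learning parity with noise is hard. Let $v_1,\dots,v_{2d}$ be public uniform vectors in $\mathbb F_2^d$, and let $e_i$ be independent $Ber(1/32)$ bits. The assumption says that polynomial-size circuits cannot distinguish $\sum_ie_iv_i$ from a uniform vector with non-negligible advantage.

**Theorem 7.1.** *Under this assumption, there is a protocol with a public string, $\mathrm{poly}(d)$ users and single-bit records, in which each user sends two correlated messages of $O(\log d)$ bits from an explicit user-dependent distribution, such that for large $d$:*

1. *the protocol is $(0,O(1/d))$-private against every polynomial size;*
2. *for some $s=\mathrm{poly}(d)$, every protocol that $(s,0.01)$-imitates it has $\tilde\delta_1(D,D')\ge0.9$ for some neighbors $D,D'$.*

*Proof.* Publish $v_1,\dots,v_{2d}$ and one more uniform vector $v_0$. Each message symbol has a label in $\mathbb F_2^d$:

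- the blank $\bot$ has label $0$;
- for $1\le j\le d$, the symbol $b_j$ has the $j$-th unit vector as its label;
- for $0\le i\le2d$, the symbol $c_{i,j}$ has label $v_i$ with the coordinates after $j$ set to zero, and $c_{i,0}=\bot$.

Let $e_0$ be the record of user $0$, and let users $1,\dots,2d$ draw the bits $e_i$. User $i$ sends $(c_{i,d},\bot)$ if $e_i=1$, and two blanks otherwise.

The remaining users are helpers. They add noise that preserves the sum of the labels, as in Ghazi, Kumar, Manurangsi, Pagh and Sinha (ICML 2021). There are $2d^6$ helpers of each type below, and each chooses between two pairs with a fair coin:

- type $(i,j)$ sends $(c_{i,j},\bot)$ or $(c_{i,j-1},b)$, where $b=b_j$ if the $j$-th coordinate of $v_i$ is $1$, and $b=\bot$ otherwise;
- type $j$ sends $(b_j,b_j)$ or $(\bot,\bot)$.

All users except user $0$ ignore their records. The helpers' labels cancel, so the labels of all messages sum to $\sigma=\sum_{i\ge0}e_iv_i$.

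For the first claim, simulate the synthetic collection from $\sigma$. Run the helpers, add $b_j$ for each $j$ with $\sigma_j=1$, and pad with blanks.

The real messages of users $0,\dots,2d$ reduce to these $b_j$ by $O(d^2)$ exchanges of one helper pair for the other: expand each $c_{i,d}$, then cancel repeated $b_j$. Each exchange shifts one $Bin(2d^6,1/2)$ count by one, at a cost of $O(d^{-3})$ in total variation. The simulation is therefore within $O(1/d)$ of the real distribution. By the assumption, $\sigma$ is pseudorandom for either value of $e_0$.

For the second claim, a test on $U(D)$ can check that every user sends a permitted pair, and that at most $d/10$ of the bits $e_1,\dots,e_{2d}$ equal $1$. An imitation passes this test with probability at least $0.99-o(1)$.

There are at most $2^{0.94d}$ sums of at most $d/5$ of the vectors $v_1,\dots,v_{2d}$. With probability $1-o(1)$, the vector $v_0$ is not among them. When this holds and the test passes, $\sigma$ is a sum of at most $d/10$ of those vectors exactly when $e_0=0$. An unlimited observer thus has advantage at least $0.98-o(1)$. $\square$

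**Remark.** This shows that the conclusions of Theorems 4.1 and 5.1 fail for correlated pairs. It does not exhibit an estimation task on which two messages gain precision from cryptography.

## 8 Question

For long vectors, Theorem 6.1 loses a polylogarithmic factor, excludes constant $\epsilon$, and assumes privacy against quasi-polynomial size. Can every k-randomization that is private against polynomial-size observers, with negligible $\delta$, be imitated by a statistically private one with only a constant-factor loss in $\epsilon$?
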